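# A Kakutani Dichotomy for the Extremogram of Linear Processes with Bounded Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez [2014] computed the extremogram of Andrews' AR(1)-process, a linear process with bounded innovations, at the endpoint of its support. We ask what happens for other filters. When the innovations are regularly varying at their endpoints, for instance uniform on an interval, we answer this for every summable filter $(a_j)$ of infinite order. The extremogram exists, and it is positive at lag $h$ if and only if the signs of the $a_j$ are $h$-periodic and $\sum_j\log^2(a_{j+h}/a_j)<\infty$. It equals one minus the total variation distance between a product of Gamma laws and its shift. Thus causal filters never produce clusters, whereas non causal moving averages of uniform noise attain every extremal index in $(0,1]$. For discrete innovations we show that the extremogram can be identically one, and that it can fail to exist. As an application we prove a central limit theorem (CLT) for the sample extremogram.

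## I. Introduction

The CLTs for cluster functionals of Drees and Rootzén [2010], Gómez [2014] and Doukhan and Gómez [2015] express their limits through a tail chain, whose existence is a hypothesis. Gómez [2014] lists among his weakly dependent models the causal and non causal linear processes
$$X_i=\sum_{j\in\mathbb Z}a_j\xi_{i-j},\qquad i\in\mathbb Z.\tag{1}$$
He works out one of them, the non-mixing process of Andrews [1984], where $a_j=b^{-j-1}\mathbb 1\{j\ge0\}$ and $\xi_0$ is uniform on $\{0,\dots,b-1\}$. This process is bounded, and its extremogram at the upper endpoint is $b^{-h}$. It is natural to ask *which linear processes with bounded innovations have clusters of extremes, and what their extremogram is.*

Earlier work suggests that clusters should be exceptional. They are well understood for heavy tails [Davis and Resnick, 1985]. For smooth tails lighter than exponential, Rootzén [1986] and Klüppelberg and Lindner [2005] found that the extremes of (1) behave like those of an independent sequence. The closest work is Davis and Resnick [1991], who treat innovations that are regularly varying at a finite endpoint, with one-sided positive coefficients. Those processes have no clusters either. The clusters of Andrews' process, found by Chernick [1981], come from an atom of the innovation law.

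We show that two-sided filters behave differently. For $a_j=(1+|j|)^{-\nu}$ with $\nu>1$, the extremogram at a lag $h\ge1$ is as follows.

| Law of $\xi_0$ | Filter on $j\ge0$ | Filter on $j\in\mathbb Z$ |
|---|---|---|
| uniform on $[0,1]$ | $0$ | strictly between $0$ and $1$ |
| uniform on $\{0,\dots,b-1\}$ | $b^{-h}$ | $1$ |

The first row is part of a complete classification, with no condition on the signs, the monotonicity or the rate of decay of the summable coefficients. To our knowledge the criterion, the tail chain and the second column are new. For innovations with an atom at the endpoint we treat particular classes of filters, and we do not claim a classification.

The reason for the criterion is that an exceedance at time $0$ tilts the innovations to a product law, and an exceedance at time $h$ tilts them to the shifted law. The two exceedances occur together to the extent that these laws overlap, which is the setting of Kakutani [1948]. Tilting was used for the marginal tail by Davis and Resnick [1991] and Lifshits [1997], to whom (5) and (9) below are essentially due. The combination of likelihood ratios with a local limit theorem follows the approach of Siegmund and Yakir [2000] to scan statistics. Chakrabarty and Samorodnitsky [2022] use a related tilting for clusters of large sample means.

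Section II contains the definitions and an exact identity for the extremogram. The main results are stated in Section III. Section IV treats the sample extremogram and an explicit model. All proofs are in Section V.

## II. Extremes of Bounded Linear Processes

### I. The extremogram at a finite endpoint

Throughout, the $\xi_j$ are i.i.d. with a non-degenerate law $\mu$, whose support has minimum $\xi_->-\infty$ and maximum $\xi_+<\infty$. We assume that $\sum_j|a_j|<\infty$ and that infinitely many $a_j$ are non-null. Centering the innovations only translates the process, so we take $\mathbb E\xi_0=0$. Let $x_F$ be the upper endpoint of the law of $X_0$, and write $v=v(u)=\mathbb P\{X_0>u\}$.

**Definition 1.** The *pre-asymptotic extremogram* and the *extremogram* [Davis and Mikosch, 2009] are
$$\rho_u(h)=\mathbb P\{X_h>u\mid X_0>u\},\qquad \rho(h)=\lim_{u\uparrow x_F}\rho_u(h),$$
when the limit exists. The process has *extremal index* $\theta$ if, for every $\tau>0$, there are thresholds with $nv(u_n)\to\tau$, and all such thresholds satisfy $\mathbb P\{\max_{1\le i\le n}X_i\le u_n\}\to e^{-\theta\tau}$.

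### II. Tilted laws

Put
$$\Lambda(s)=\log\mathbb Ee^{s\xi_0},\qquad \mu_s(dx)=e^{sx-\Lambda(s)}\mu(dx),\qquad K(t)=\sum_j\Lambda(ta_j).$$
Let $Q_t^h$ have density $e^{tX_h-K(t)}$ with respect to $\mathbb P$. Since $X_h=\sum_ja_{j+h}\xi_{-j}$, the variables $\xi_{-j}$ are independent under $Q_t^h$, with laws $\mu_{ta_{j+h}}$. We normalize the total variation distance $d_{TV}$ to take values in $[0,1]$.

**Proposition 1.** *For $t>0$, the measure $\pi_t(du)=te^{tu-K(t)}v(u)\,du$ is a probability on $(-\infty,x_F)$, and*
$$\int\rho_u(h)\,\pi_t(du)=1-d_{TV}(Q_t^0,Q_t^h).\tag{2}$$
*If $\rho(h)$ exists, it is the limit of (2) as $t\to\infty$.*

The identity concerns an average over thresholds. To study a single threshold $u\in(0,x_F)$, we define $t=t(u)$ and $\sigma=\sigma(u)$ by
$$K'(t)=u,\qquad\sigma^2=t^2K''(t).$$
Then $t\to\infty$ as $u\uparrow x_F$.

## III. The Dichotomy and Its Consequences for Clusters

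### I. Regularly varying innovations

We use the following assumption.

**(R)** The functions $x\mapsto\mathbb P\{\xi_0>\xi_+-x\}$ and $x\mapsto\mathbb P\{\xi_0<\xi_-+x\}$ are regularly varying at $0$, with indices $\alpha_+,\alpha_-\in(0,\infty)$.

No density is required. If all $a_j\ge0$, only the condition at $\xi_+$ is used. The uniform law on an interval has $\alpha_\pm=1$.

**Definition 2.** Let $\mathcal G$ be the set of $h\in\mathbb Z$ such that
$$\operatorname{sgn}a_{j+h}=\operatorname{sgn}a_j\ \text{ for all }j,\qquad\text{and}\qquad\sum_{j:\,a_j\ne0}\log^2\frac{a_{j+h}}{a_j}<\infty,\tag{3}$$
where $\operatorname{sgn}0=0$. By the triangle inequality in $\ell^2$, it is a subgroup of $\mathbb Z$.

For $a_j\neq0$, let $\alpha_j$ be $\alpha_+$ or $\alpha_-$ according to the sign of $a_j$. Take independent Gamma variables $\Gamma_j$ with shape $\alpha_j$ and scale $1$, and an independent standard exponential variable $\mathcal E$. For $h\in\mathcal G$ put
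$$W_h=\sum_{j:\,a_j\ne0}\left\{\Big(1-\frac{a_{j+h}}{a_j}\Big)\Gamma_j+\alpha_j\log\frac{a_{j+h}}{a_j}\right\}.\tag{4}$$
By (3), the means and variances of the terms are summable, so the series converges a.s. and in $L^2$. For $h\notin\mathcal G$ put $W_h=-\infty$. Finally, let $\Pi^h$ be the law of the sequence $(\Gamma_{j+h}/a_{j+h})_{j\in\mathbb Z}$, with the entry $\infty$ wherever the coefficient is null.

**Theorem 1 (Kakutani dichotomy for extremes).** *Assume (R). As $u\uparrow x_F$,*
$$v(u+x/t)/v(u)\longrightarrow e^{-x},\qquad x\in\mathbb R,\tag{5}$$
*and, conditionally on $X_0>u$, the finite-dimensional distributions of $(t(X_h-u))_{h\in\mathbb Z}$ converge to those of $(\mathcal E+W_h)_{h\in\mathbb Z}$. The extremogram exists, it is summable, and*
$$\rho(h)=\mathbb E\min(1,e^{W_h})=1-d_{TV}(\Pi^0,\Pi^h).\tag{6}$$
*Moreover, $0<\rho(h)<1$ for $h\in\mathcal G\setminus\{0\}$, and $\rho(h)=0$ for $h\notin\mathcal G$.*

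In particular, the normalized excesses $t(X_i-u)_+$ have the tail chain $(\mathcal E+W_h)_+$. The next result needs no dependence condition beyond $\sum_j|a_j|<\infty$.

**Theorem 2.** *Under (R), the process has the extremal index*
$$\theta=\mathbb P\{\mathcal E+W_h\le0\text{ for all }h\ge1\}\ \ge\ \Big(\sum_{h\in\mathbb Z}\rho(h)\Big)^{-1}>0.$$
*We have $\theta<1$ if and only if $\mathcal G\ne\{0\}$.*

**Example 1.** Assume (R).

1. If $\mathcal G\neq\{0\}$, the support of $(a_j)$ is unbounded in both directions, and $a_{j+h}/a_j\to1$ along it for some $h\neq0$. Hence $\theta=1$ for every causal filter, and for every geometrically decaying filter, causal or not.
2. For $a_j=(1+|j|)^{-\nu}$ we have $\mathcal G=\mathbb Z$. With alternating signs, $\mathcal G=2\mathbb Z$. If a single coefficient is replaced by $0$, then $\mathcal G=\{0\}$.
3. For $a_j=\exp(-|j|^\gamma)$ with $\gamma>0$, the extremes cluster if and only if $\gamma<1/2$.

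### II. Innovations with an atom at the endpoint

We now drop (R), so as to include Andrews' innovations. Put $p=\mu\{\xi_+\}$. Let $N$ be a standard normal variable independent of $\mathcal E$, with distribution function $\Phi$.

**Theorem 3.**

*(a) Let $(a_j)$ be non-negative, non-decreasing on $j\le0$ and non-increasing on $j\ge0$. Then $\rho_u(h)\ge p^h$ for all $u<x_F$ and $h\ge1$. If moreover $a_j=0$ for $j<0$, then $\rho(h)=p^h$.*

*(b) Let $\mu$ have finite support and let $a_j=(1+|j|)^{-\nu}$, $j\in\mathbb Z$, with $\nu>1$. Put*
$$m_\pm=\int_0^\infty s^{1\pm1/\nu}\Lambda''(s)\,ds,\qquad c_\nu=\sqrt{\nu m_+m_-}.$$
*Suppose that $h=h(u)$ satisfies $h/\sqrt{\log(1/v)}\to x\in\mathbb R$. Then, conditionally on $X_0>u$,*
$$\big(t(X_0-u),\,t(X_h-u)\big)\xrightarrow{\mathcal D}\big(\mathcal E,\ \mathcal E+2c_\nu xN-2c_\nu^2x^2\big),$$
*and $\rho_u(h)\to2\Phi(-c_\nu|x|)$. In particular $\rho\equiv1$, and the extremal index is $0$.*

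*(c) If $\mu$ is uniform on two points and $a_j=4^{-|j|}$, $j\in\mathbb Z$, then $\rho(1)$ does not exist.*

Part (a) shows that the extremogram $b^{-h}$ of Andrews' process is shared by all decreasing causal filters of the same innovations. It is also the smallest possible among unimodal filters.

**Remark 1.** Take $\nu=3$ in (b). The array $t(X_i-u_n)_+$ is $\eta$-weakly dependent with $\eta_n(l)=O(t\,l^{-5/2})$, and the proof shows that $t\asymp\log^3(1/v_n)$. With $l_n\sim v_n^{-0.9}$ and $r_n\sim v_n^{-0.95}$, it satisfies condition (D.2') of Gómez [2014]. Yet its tail chain is constant and never returns to $0$. The finiteness of clusters stated in Proposition 2 of that paper therefore needs an additional anti-clustering hypothesis.

## IV. Application: the Sample Extremogram

### I. Asymptotic normality

For thresholds $u_n\uparrow x_F$, write $v_n=v(u_n)$ and
$$\widehat\rho_n(h)=\frac{\sum_{i=1}^{n-h}\mathbb 1\{X_i>u_n,\ X_{i+h}>u_n\}}{\sum_{i=1}^n\mathbb 1\{X_i>u_n\}}.$$
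We add two assumptions.

**(C.1)** $a_j=O(|j|^{-\nu})$ and $\sup_x\mu[x,x+y]\le Cy^\kappa$ for $y>0$, where $0<\kappa\le1$ and $\kappa(\nu-1/2)>1$.

**(C.2)** $nv_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$.

**Proposition 2.** *Assume (R), (C.1) and (C.2), and put $I_k=\mathbb 1\{\mathcal E+W_k>0\}$. For every $H\ge1$,*
$$\sqrt{nv_n}\,\big(\widehat\rho_n(h)-\rho_{u_n}(h)\big)_{1\le h\le H}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),$$
*where*
$$\Sigma_{hh'}=\sum_{k\in\mathbb Z}\mathbb E\big[(I_h-\rho(h))\,I_k\,(I_{k+h'}-\rho(h'))\big].$$

### II. An explicit model

Let $\xi_0$ be uniform on an interval, and let $a_j=1/(d^2+j^2)$, $j\in\mathbb Z$, with $d>0$. Then (R) and (C.1) hold, and $\mathcal G=\mathbb Z$.

**Proposition 3.** *In this model, for $0\le z\le1$,*
$$\mathbb Ee^{zW_h}=\frac{\sinh^2(\pi d)}{\sinh^2\!\big(\pi\sqrt{d^2+z(1-z)h^2}\big)+\sin^2(\pi zh)}.\tag{7}$$
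*As $d$ ranges over $(0,\infty)$, the extremal index takes every value in $(0,1)$.*

## V. Proofs

The constants $c,C>0$ may change from line to line, and they never depend on $u$. We write $Q=Q_t^0$ and
$$S=t(X_0-u)=\sum_jY_j,\qquad Y_j=ta_j\big(\xi_{-j}-\Lambda'(ta_j)\big).$$
Under $Q$, the $Y_j$ are independent and centered, and $S$ has variance $\sigma^2$. Since $\sum_j\Lambda(ta_{j+h})=K(t)$, we have
$$\frac{d\mathbb P}{dQ}=e^{K(t)-tu}e^{-S},\qquad \Delta_h:=t(X_h-X_0)=\sum_j\ell_j^h,\qquad \ell_j^h=\log\frac{d\mu_{ta_{j+h}}}{d\mu_{ta_j}}(\xi_{-j}).\tag{8}$$
For fixed $t$, these series converge absolutely and uniformly.

***Proof of Proposition 1.*** By Fubini's theorem,
$$1-d_{TV}(Q_t^0,Q_t^h)=e^{-K(t)}\,\mathbb Ee^{t\min(X_0,X_h)}=\int te^{tu-K(t)}\,\mathbb P\{X_0>u,X_h>u\}\,du.$$
This is (2), and the case $h=0$ shows that $\pi_t$ is a probability. For $y<x_F$ we have $\pi_t(-\infty,y]\le e^{ty-K(t)}\to0$, which gives the last assertion. $\square$

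We need two lemmas. The first concerns a single innovation. For $\xi$ with law $\mu_s$, put $Y(s)=s(\xi-\Lambda'(s))$. For $\pm s>0$, put $L(s)=\mathbb Ee^{-s(\xi_\pm-\xi_0)}$. The Hellinger affinity of $\mu_s$ and $\mu_{s'}$ is
$$A(s,s')=\int\sqrt{d\mu_s\,d\mu_{s'}}=\exp\Big\{\Lambda\Big(\frac{s+s'}2\Big)-\frac{\Lambda(s)+\Lambda(s')}2\Big\}\le1.$$

**Lemma 1.** *Assume (R).*

*(i) As $s\to\pm\infty$, we have $L(rs)/L(s)\to r^{-\alpha_\pm}$ for $r>0$, and the law of $s(\xi_\pm-\xi)$ under $\mu_s$ converges, with all moments, to the Gamma law of shape $\alpha_\pm$.*

*(ii) Uniformly in $s$, $\mathbb EY(s)^2=s^2\Lambda''(s)\asymp\min(1,s^2)$ and $\mathbb E|Y(s)|^3\le C\,\mathbb EY(s)^2$.*

*(iii) For every $M$ there is $c>0$ such that $|\mathbb Ee^{i\lambda Y(s)}|\le\exp(-c\lambda^2\mathbb EY(s)^2)$ for all $s$ and all $|\lambda|\le M$.*

*(iv) There is $\beta>0$ such that $A(s,s')\le C\big((1+|s'|)/|s|\big)^\beta$ for $s\neq0$. If $ss'\le0$, then $A(s,s')\le C|s|^{-\beta}$.*

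***Proof.*** By symmetry we take $s>0$.

(i) Karamata's theorem for Laplace transforms [Bingham et al., 1987, §1.7] shows that $L$ is regularly varying at infinity with index $-\alpha_+$. The moment generating function of $s(\xi_+-\xi)$ at $z<1$ is $L((1-z)s)/L(s)$, which tends to $(1-z)^{-\alpha_+}$.

(ii) For large $s$ this follows from (i). For bounded $s$, use that $\Lambda''$ is positive and continuous and that $|Y(s)|\le Cs$.

(iii) A third-order Taylor expansion and (ii) give the bound for all $s$ when $|\lambda|\le\lambda_0$, for some $\lambda_0>0$. Since $|Y(s)|\le Cs$, the same expansion gives it for $|\lambda|\le M$ when $s\le s_0(M)$. By (R), $\xi_+$ is an accumulation point of the support, so every $\mu_s$ is non-lattice. By (i), the function $|\mathbb Ee^{i\lambda Y(s)}|$ extends continuously to the compact set $\{s_0\le s\le\infty,\ \lambda_0\le|\lambda|\le M\}$. It is everywhere less than $1$ there, hence bounded away from $1$.

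(iv) By convexity of $\Lambda$, the map $s'\mapsto A(s,s')$ increases on $(-\infty,s]$. Put $s''=1+|s'|$. The first bound is trivial if $s''\ge s$. Otherwise, Potter's bounds [Bingham et al., 1987, Theorem 1.5.6] give
$$A(s,s')\le A(s,s'')\le\frac{L(s/2)}{\sqrt{L(s)L(s'')}}\le C\sqrt{\frac{L(s)}{L(s'')}}\le C\Big(\frac{s''}s\Big)^{\alpha_+/4}.$$
If $s'\le0$, use $A(s,s')\le A(s,0)$. $\square$

The second lemma is a local limit theorem, proved by the classical smoothing argument [Breiman, 1968, Chapter 10]. It does not use (R).

**Lemma 2.** *Let $V=V(u)$ be random vectors in $\mathbb R^k$. Suppose that $\sigma\to\infty$ and that, under $Q$, $(S/\sigma,V)$ converges in law to $(N',V_\infty)$, with $N'$ standard normal and independent of $V_\infty$. Suppose also that for each $\omega\in\mathbb R^k$ and $M>0$ there are $c,C>0$ such that, for $u$ near $x_F$,*
$$|\mathbb E_Qe^{i\lambda S+i\langle\omega,V\rangle}|\le Ce^{-c\lambda^2\sigma^2},\qquad|\lambda|\le M.$$
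*Then (5) holds,*
$$v\sim\frac{e^{K(t)-tu}}{\sigma\sqrt{2\pi}},\tag{9}$$
*and the law of $(S,V)$ under $\mathbb P\{\cdot\mid X_0>u\}$ converges to that of $(\mathcal E,V_\infty)$, with independent components.*

***Proof.*** Let $w(s)=s^{-2}\sin^2s+(s-1)^{-2}\sin^2(s-1)$. Then $w(s)\asymp(1+s^2)^{-1}$, and $w(s)=\int\widehat w(\lambda)e^{i\lambda s}d\lambda$ with $\widehat w$ continuous and supported in $[-2,2]$. Consider the finite measures
$$\sigma\sqrt{2\pi}\,w(s)\,Q\{S\in ds,V\in dy\}.$$
Their Fourier transform at $(\lambda_0,\omega)$ is
$$\sqrt{2\pi}\int\widehat w(x/\sigma-\lambda_0)\,\mathbb E_Qe^{ixS/\sigma+i\langle\omega,V\rangle}\,dx.$$
By dominated convergence, this tends to $2\pi\widehat w(-\lambda_0)\,\mathbb Ee^{i\langle\omega,V_\infty\rangle}$. The measures therefore converge weakly to the product of $w(s)\,ds$ and the law of $V_\infty$.

For bounded continuous $f$, the function $f(s,y)e^{-s}\mathbb 1\{s>x\}/w(s)$ is bounded and almost everywhere continuous. By (8),
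$$\sigma\sqrt{2\pi}\,e^{tu-K(t)}\,\mathbb E\big[f(S,V)\mathbb 1\{S>x\}\big]\longrightarrow\int_x^\infty\mathbb Ef(s,V_\infty)\,e^{-s}ds.$$
All three assertions follow. $\square$

***Proof of Theorem 1.*** Since infinitely many coefficients are non-null, Lemma 1(ii) gives $\sigma\to\infty$. It also gives Lyapunov's condition, so $S/\sigma$ is asymptotically standard normal under $Q$.

*Step 1: lags in $\mathcal G$.* Fix a finite set $F\subset\mathcal G$ and let $V=(\Delta_h)_{h\in F}$. Only indices with $a_j\ne0$ contribute to $V$. For these put $r_j^h=a_{j+h}/a_j>0$, so that $\sum_j(r_j^h-1)^2<\infty$. With $s=ta_j$ and $r=r_j^h$, we have the two expressions
$$\ell_j^h=(1-r)\,s(\xi_\pm-\xi_{-j})+\log\frac{L(s)}{L(rs)}=(r-1)Y_j-\big[\Lambda(rs)-\Lambda(s)-(r-1)s\Lambda'(s)\big].$$
By the first expression and Lemma 1(i), $\ell_j^h$ converges in law under $Q$ to the $j$-th term of (4), jointly in $h$. By the second expression, Taylor's formula and Lemma 1(ii),
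$$|\mathbb E_Q\ell_j^h|+\operatorname{Var}_Q\ell_j^h\le C(r_j^h-1)^2\qquad\text{whenever }r_j^h\in[1/2,2].$$
Hence $\sum_{|j|>m}\ell_j^h\to0$ in $L^2(Q)$ as $m\to\infty$, uniformly in $t$. For fixed $m$, the variables $\ell_j^h$ with $|j|\le m$ are independent of $\sigma^{-1}\sum_{|j|>m}Y_j$, which differs from $S/\sigma$ by $o(1)$ in $L^2(Q)$. This proves the joint convergence required in Lemma 2, with $V_\infty=(W_h)_{h\in F}$.

Up to an additive constant, $\lambda S+\langle\omega,V\rangle=\sum_j(\lambda+e_j)Y_j$, where $e_j=\sum_{h\in F}\omega_h(r_j^h-1)$. The sequence $(e_j)$ is square summable and does not depend on $t$. By Lemma 1(iii) and the inequality $(\lambda+e_j)^2\ge\lambda^2/2-e_j^2$,
$$|\mathbb E_Qe^{i\lambda S+i\langle\omega,V\rangle}|\le\exp\Big(-c\sum_j(\lambda+e_j)^2\,\mathbb E_QY_j^2\Big)\le Ce^{-c\lambda^2\sigma^2/2},\qquad|\lambda|\le M.$$
Lemma 2 now gives (5), (9) and the conditional convergence at the lags in $F$.

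*Step 2: a bound for all lags.* Put $A_t(h)=\prod_jA(ta_j,ta_{j+h})$. We claim that, for $u$ near $x_F$ and uniformly in $h\in\mathbb Z$,
$$\mathbb E\big[e^{t(X_h-u)/4}\,\mathbb 1\{X_0>u-1/t\}\big]\le Cv\sqrt{A_t(h)}.\tag{10}$$
The variances of the $Y_j$ are bounded and $\sigma\to\infty$. We can thus split $\mathbb Z$ into two sets $B_1,B_2$ such that each $S_k=\sum_{j\in B_k}Y_j$ has variance at least $\sigma^2/3$. The Berry–Esseen inequality and Lemma 1(ii) give $\sup_xQ\{x\le S_k\le x+1\}\le C/\sigma$. So $g(s)=e^{-s/2}\mathbb 1\{s>-1\}$ satisfies
$$\sup_x\mathbb E_Q\,g(x+S_k)\le C/\sigma.$$
Let $\Delta^{(k)}=\sum_{j\in B_k}\ell_j^h$. Integrating first over the coordinates outside $B_k$, we obtain
$$\mathbb E_Q\big[g(S)e^{\Delta^{(k)}/2}\big]\le\frac C\sigma\prod_{j\in B_k}A(ta_j,ta_{j+h}).$$
By (8) and (9), the left side of (10) is at most $Cv\sigma\,\mathbb E_Q[g(S)e^{\Delta^{(1)}/4}e^{\Delta^{(2)}/4}]$. The Cauchy–Schwarz inequality proves (10).

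Given $q\ge1$, choose $m\ge2q/\beta$ indices $j_1,\dots,j_m$ with non-null coefficients. Keeping only these factors of $A_t(h)$, Lemma 1(iv) gives
$$\sqrt{A_t(h)}\le C_q\Big(t^{-1}+\max_k|a_{j_k+h}|\Big)^{m\beta/2}\le C_q\Big(t^{-q}+\sum_{k=1}^m|a_{j_k+h}|\Big).$$
Consequently there is a summable sequence $(b_q(h))_{h\in\mathbb Z}$, not depending on $u$, such that
$$\mathbb P\{X_0>u-1/t,\ X_h>u-1/t\}\le v\,\big(C_qt^{-q}+b_q(h)\big).\tag{11}$$
A stationary function of an i.i.d. sequence is mixing in the ergodic sense, so $\rho_u(h)\to v$ as $h\to\infty$ with $u$ fixed. Thus (11) also gives
$$v\le C_qt^{-q}\qquad\text{for every }q\ge1.\tag{12}$$

*Step 3: lags outside $\mathcal G$.* If the signs of $a_j$ and $a_{j+h}$ differ for some $j$, then $A_t(h)\to0$ by Lemma 1(iv). Otherwise, for each $j$ with $a_j\neq0$, Lemma 1(i) gives
$$A(ta_j,ta_{j+h})\longrightarrow\Big[\cosh\Big(\tfrac12\log\frac{a_{j+h}}{a_j}\Big)\Big]^{-\alpha_j}.\tag{13}$$
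The product of these limits is null exactly when the series in (3) diverges. All factors of $A_t(h)$ are at most $1$, so $A_t(h)\to0$ for every $h\notin\mathcal G$. By (10), $t(X_h-u)\to-\infty$ in conditional probability. This completes the finite-dimensional convergence.

*Step 4: the extremogram.* The variable $\mathcal E+W_h$ has no atom at $0$, so
$$\rho(h)=\mathbb P\{\mathcal E+W_h>0\}=\mathbb E\min(1,e^{W_h}).$$
By (11), $\rho(h)\le b_1(h)$, which is summable. For $h\in\mathcal G\setminus\{0\}$, the variable $W_h$ is finite. Its mean is negative, because a non-null summable sequence cannot be periodic. Hence $0<\rho(h)<1$.

If some signs differ, $\Pi^0$ and $\Pi^h$ are singular. Otherwise their coordinates have equivalent laws, whose affinities are the limits in (13). Kakutani's theorem says that two such product laws are singular when the product of the affinities is null. When that product is positive, they are equivalent, with density the product of the coordinate densities. Here that density is $e^{W_h}$, which proves (6). $\square$

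***Proof of Theorem 2.*** By (5), the marginal law is in the Gumbel domain of attraction. So there are thresholds $u=u_n$ with $nv\to\tau$, and we fix any such sequence. Put
$$\theta_l=\mathbb P\{\mathcal E+W_h\le0\text{ for }1\le h\le l\},$$
so that $\theta_l\downarrow\theta$.

*Step 1: truncation by size.* Let $B=\{j:|a_j|>t^{-3}\}$. Then $|B|\le Ct^3$ and $\sum_{j\notin B}a_j^2\le Ct^{-3}$. Put
$$X_i'=\sum_{j\in B}a_j\xi_{i-j},\qquad R_i=X_i-X_i',\qquad F_i=\{\max(X_i,X_i')>u,\ |R_i|>t^{-5/4}\}.$$
Since $|\Lambda'(s)|\le C|s|$, we have $\mathbb E_Q(tR_0)=O(1/t)$. Hoeffding's inequality gives $Q\{t|R_0|>t^{-1/4}\}\le2e^{-c\sqrt t}$ and $\mathbb E_Qe^{2t|R_0|}\le C$. On $F_0$ we have $e^{-S}\le e^{t|R_0|}$. By (8), (9), the bound $\sigma\le Ct$ and the Cauchy–Schwarz inequality,
$$\mathbb P(F_0)\le Cvt\,e^{-c\sqrt t}.$$
If exactly one of $X_0,X_0'$ exceeds $u$ and $F_0$ fails, then $|X_0-u|\le t^{-5/4}$. This has probability $o(v)$ by (5). Using also (11) with $q=7$, we obtain, uniformly in $h$,
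$$\mathbb P\big(\{X_0>u\}\triangle\{X_0'>u\}\big)=o(v),\qquad\mathbb P\{X_0'>u,X_h'>u\}\le v\big(Ct^{-7}+b_7(h)\big).\tag{14}$$

*Step 2: Poisson approximation.* Fix $l$, and let
$$Z_i=\mathbb 1\{X_i'>u,\ X'_{i+1}\le u,\dots,X'_{i+l}\le u\}.$$
By Theorem 1 and (14), $n\,\mathbb EZ_0\to\theta_l\tau$. The variable $Z_i$ is independent of the family $(Z_k)_{k-i\notin D}$, where $D=B-B+\{-l,\dots,l\}$ has $O(t^6)$ elements. Under this independence, Theorem 1 of Arratia et al. [1989] gives
$$\Big|\mathbb P\Big\{\sum_{i=1}^nZ_i=0\Big\}-e^{-n\mathbb EZ_0}\Big|\le n|D|(\mathbb EZ_0)^2+n\sum_{h\in D\setminus\{0\}}\mathbb EZ_0Z_h.$$
The first term on the right tends to $0$ by (12). Since $Z_0Z_h=0$ for $0<|h|\le l$, the second is at most $\tau\sum_{|h|>l}b_7(h)+o(1)$, by (14).

The events $\{\sum_{i\le n}Z_i=0\}$ and $\{\max_{i\le n}X_i'\le u\}$ coincide unless one of $X'_{n+1},\dots,X'_{n+l}$ exceeds $u$. This has vanishing probability, and (14) lets us replace $X'$ by $X$. Therefore
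$$\limsup_n\Big|\mathbb P\{\max_{i\le n}X_i\le u\}-e^{-\theta_l\tau}\Big|\le\tau\sum_{|h|>l}b_7(h).$$
Letting $l\to\infty$ shows that $\theta$ is the extremal index.

*Step 3: bounds on $\theta$.* The second moment inequality gives
$$\mathbb P\{\max_{1\le i\le l}X_i>u\}\ge\frac{lv}{\sum_{|h|<l}\rho_u(h)}.$$
Decomposing according to the last exceedance, the left side divided by $v$ tends to $\sum_{k=0}^{l-1}\theta_k$. Divide by $l$ and let $l\to\infty$ to get the lower bound. Finally, $\theta\le1-\rho(h)$ for each $h\ge1$, and $\theta=1$ if $\mathcal G=\{0\}$. $\square$

***Proof of Theorem 3.*** Write $\zeta_j=\xi_+-\xi_{-j}$ and $D_h=x_F-X_h=\sum_ja_{j+h}\zeta_j$.

(a) The event $\{\zeta_j=0\text{ for }-h\le j<0\}$ has probability $p^h$. On it, unimodality gives
$$\max(D_0,D_h)\le\sum_{j\ge0}a_j\zeta_j+\sum_{j<-h}a_{j+h}\zeta_j.$$
The right side is independent of that event and has the law of $D_0$. Hence $\rho_u(h)\ge p^h$. In the causal case $a_j>0$ for all $j\ge0$, and $\sum_{-h\le j<0}a_{j+h}\zeta_j$ is independent of $D_0$. Therefore
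$$\rho_u(h)\le\mathbb P\Big\{\sum_{-h\le j<0}a_{j+h}\zeta_j<x_F-u\Big\}\longrightarrow p^h.$$

(b) Put $T=t^{1/\nu}$, $z_j=(1+|j|)/T$ and $s_j=ta_j=z_j^{-\nu}$. As $\mu$ has finite support, $\Lambda''(s)\le Ce^{-cs}$ for $s\ge0$. This bound dominates the Riemann sums below near $z=0$, and near infinity they are dominated by $Cz^{-2\nu}$. In particular, $\sigma^2=\sum_js_j^2\Lambda''(s_j)\asymp T$.

Suppose first that $h/\sqrt T\to y$, and put $d_j=s_{j+h}-s_j$. By (8) and Taylor's formula,
$$\Delta_h=\sum_jd_j\big(\xi_{-j}-\Lambda'(s_j)\big)-\sum_jd_j^2\int_0^1(1-r)\Lambda''(s_j+rd_j)\,dr.$$
For $|j|\le T^{3/4}$, both $s_j$ and $s_{j+h}$ exceed $cT^{\nu/4}$, so these indices contribute $o(1)$ to the moments below. Uniformly in $|j|>T^{3/4}$, we have $s_{j+h}/s_j\to1$ and
$$d_j=-\nu\operatorname{sgn}(j)\frac hT\,z_j^{-\nu-1}(1+o(1)),\qquad|d_j+d_{-j}|\le C\frac{h^2}{T^2}\,z_j^{-\nu-2}.$$
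It follows that
$$\operatorname{Var}_Q\Delta_h\to2\nu^2y^2\int_0^\infty z^{-2\nu-2}\Lambda''(z^{-\nu})\,dz=2\nu m_+y^2,\qquad\mathbb E_Q\Delta_h\to-\nu m_+y^2.$$
Pairing $j$ with $-j$ gives
$$\operatorname{Cov}_Q(S,\Delta_h)=\tfrac12\sum_js_j\Lambda''(s_j)(d_j+d_{-j})=O(1)=o(\sigma).$$
The third absolute central moment of $\mu_s$ is at most $C\Lambda''(s)$, and
$$\sum_j\big(s_j^3/\sigma^3+|d_j|^3\big)\Lambda''(s_j)=O(T^{-1/2}).$$
By Lyapunov's theorem, $(S/\sigma,\Delta_h)$ converges under $Q$ to a Gaussian vector with independent components.

To check the Fourier bound of Lemma 2, fix $M$ and $\omega$. Choose $z^*$ so large that $|\lambda s_j+\omega d_j|(\xi_+-\xi_-)\le1$ whenever $|\lambda|\le M$, $z^*\le z_j\le2z^*$ and $t$ is large. Over these indices, $\Lambda''(s_j)\ge c$, $\sum s_j^2\asymp T$ and $\sum d_j^2=O(1)$. Keeping only their factors and using a Taylor expansion,
$$|\mathbb E_Qe^{i\lambda S+i\omega\Delta_h}|\le\exp\Big(-c\sum(\lambda s_j+\omega d_j)^2\Big)\le Ce^{-c'\lambda^2\sigma^2}.$$
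Lemma 2 applies. By (9), which follows already from the case $h=0$, and Fubini's theorem,
$$\log(1/v)\sim tu-K(t)=\sum_j\int_0^{s_j}r\Lambda''(r)\,dr\sim2m_-T.$$
The hypothesis on $h$ thus corresponds to $y=x\sqrt{2m_-}$. The limit of $\Delta_h$ is then normal with mean $-2c_\nu^2x^2$ and variance $4c_\nu^2x^2$. This is the stated convergence, and it gives
$$\rho_u(h)\to\mathbb E\min\big(1,e^{2c_\nu xN-2c_\nu^2x^2}\big)=2\Phi(-c_\nu|x|).$$

A fixed lag corresponds to $x=0$, so $\rho\equiv1$. Consequently $\mathbb P\{\max_{1\le i\le l}X_i>u\}\sim v$ for each $l$. Thresholds with $nv\to\tau$ exist by (5). For them, a union bound over blocks of length $l$ gives $\limsup_n\mathbb P\{\max_{i\le n}X_i>u\}\le\tau/l$. Hence $\theta=0$.

(c) After rescaling, the $\zeta_j$ are uniform on $\{0,1\}$. For $m\ge1$ we have $\sum_{|j|>m}4^{-|j|}=\frac23\,4^{-m}$, and so
$$\{D_0<4^{-m}\}=\{\zeta_j=0\text{ for }|j|\le m\},$$
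$$\{D_0<2\cdot4^{-m}\}=\{\zeta_j=0\text{ for }|j|<m,\ \ \zeta_m\zeta_{-m}=0\}.$$
At $u=x_F-4^{-m}$ this gives $\rho_u(1)=1/2$. At $u=x_F-2\cdot4^{-m}$ we have $v=\frac34\,2^{1-2m}$, and the joint exceedance is the event $\{\zeta_j=0\text{ for }-m\le j<m\}$. This gives $\rho_u(1)=2/3$. $\square$

***Proof of Proposition 2.*** Write $u=u_n$ and $1+\delta=\kappa(\nu-1/2)$. Put
$$X_i^m=\sum_{|j|\le m}a_j\xi_{i-j},\qquad J_i=\mathbb 1\{X_i>u\},\qquad J_i^m=\mathbb 1\{X_i^m>u\}.$$

*Step 1: truncation.* Let $m\ge m_0=\lceil t^M\rceil$ and $R=X_0-X_0^m$. Since $\nu>3/2$, we can take $M$ so large that $t|R|\le1$ for large $n$. If $J_0\ne J_0^m$, then $|X_0^m-u|\le|R|$ and $|S|\le1$.

Fix $j_0$ with $a_{j_0}\ne0$. The density of $\mu_{ta_{j_0}}$ with respect to $\mu$ is at most $1/L(ta_{j_0})$, which is bounded by a power of $t$. Also $\mathbb E_QR^2\le Ct^2m^{1-2\nu}$. Integrating first over $\xi_{-j_0}$ and using (C.1), we obtain
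$$\mathbb P\{J_0\ne J_0^m\}\le Cv\sigma\,Q\{|X_0^m-u|\le|R|\}\le Cv\,t^{C_0}m^{-1-\delta},\tag{15}$$
where $C_0$ does not depend on $M$. Increase $M$ so that $t^{C_0}m_0^{-\delta}\to0$. By (12) and (C.2), $m_0=n^{o(1)}$.

Fix $\omega\in\mathbb R^H$ and consider the bounded centered variables
$$U_i=\sum_{h=1}^H\omega_hJ_i\big(J_{i+h}-\rho_u(h)\big).$$
Define $U_i^m$ in the same way with $J^m$ in place of $J$. The sequence $U_i^{2m}-U_i^m$ is $(4m+H)$-dependent. By (15), its sum over $i\le n$ has variance at most $Cnv\,t^{C_0}m^{-\delta}$. Adding the standard deviations over $m=2^km_0$, $k\ge0$, gives
$$\operatorname{Var}\sum_{i=1}^n(U_i-U_i^{m_0})=o(nv).\tag{16}$$

*Step 2: the variance.* We have
$$\frac1{nv}\operatorname{Var}\sum_{i=1}^nU_i^{m_0}=\frac1v\sum_{|k|\le2m_0+H}\Big(1-\frac{|k|}n\Big)\operatorname{Cov}(U_0^{m_0},U_k^{m_0}).$$
By (15), replacing $U^{m_0}$ by $U$ on the right costs $O(t^{C_0}m_0^{-\delta})=o(1)$. For fixed $k$, Theorem 1 gives the limit of $v^{-1}\mathbb EU_0U_k$. By (11) with $q>M$, we also have $v^{-1}|\mathbb EU_0U_k|\le C(t^{-q}+b_q(k))$, and $m_0t^{-q}\to0$. The displayed expression therefore tends to $\langle\omega,\Sigma\omega\rangle$.

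*Step 3: normality.* We use Theorem 2 of Janson [1988]. Consider a sum of $n$ uniformly bounded variables, with standard deviation $s_n$ and with a dependency graph of maximal degree $D_n$. The theorem states that the standardized sum is asymptotically normal if $(n/D_n)^{1/k}D_n/s_n\to0$ for some integer $k$.

For the variables $U_i^{m_0}$ we have $D_n=n^{o(1)}$. If $\langle\omega,\Sigma\omega\rangle>0$, then $s_n\ge cn^{\epsilon/2}$ and the theorem applies. If $\langle\omega,\Sigma\omega\rangle=0$, Chebyshev's inequality suffices. With (16), we conclude that
$$(nv)^{-1/2}\sum_{i=1}^nU_i\xrightarrow{\mathcal D}\mathcal N(0,\langle\omega,\Sigma\omega\rangle).$$
The same variance bounds, applied to $J_i$, give $\operatorname{Var}\sum_{i\le n}J_i=O(nv)$. So $(nv)^{-1}\sum_{i\le n}J_i\to1$ in probability. The numerator of $\widehat\rho_n(h)$ differs from $\sum_{i\le n}J_iJ_{i+h}$ by at most $h$. Slutsky's lemma and the Cramér–Wold device finish the proof. $\square$

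***Proof of Proposition 3.*** Here $\alpha_j=1$. With $r_j=a_{j+h}/a_j$, formula (4) gives, for $0<z<1$,
$$\mathbb Ee^{zW_h}=\lim_{m\to\infty}\prod_{|j|\le m}\frac{r_j^z}{1-z+zr_j}.$$
The passage to the limit is justified because the exponentials of the partial sums of (4) have mean $1$, so their $z$-th powers are uniformly integrable. The product $\prod_{|j|\le m}r_j$ telescopes and tends to $1$. Moreover,
$$1-z+zr_j=\frac{(j+(1-z)h)^2+d^2+z(1-z)h^2}{(j+h)^2+d^2}.$$
Euler's product for the sine and the identity $|\sin\pi(x+iy)|^2=\sin^2\pi x+\sinh^2\pi y$ now give (7). For $z=0$ and $z=1$, both sides equal $1$.

Let $A(h)$ be the value of (7) at $z=1/2$, which is the Hellinger affinity of $\Pi^0$ and $\Pi^h$. By (6) and the standard inequalities between affinity and total variation,
$$1-\sqrt{1-A(h)^2}\le\rho(h)\le A(h).$$
Hence
$$1-\sum_{h\ge1}A(h)\le\theta\le\sqrt{1-A(1)^2}.$$
By (7), the lower bound tends to $1$ as $d\to0$, and the upper bound tends to $0$ as $d\to\infty$.

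It remains to show that $\theta$ is continuous in $d$. For fixed $h$ we have $|r_j-1|\le C/(1+|j|)$, locally uniformly in $d$. So $W_h$ is continuous in $d$ as an element of $L^2$, and $\theta_l=\mathbb E(1-\max_{1\le h\le l}e^{W_h})_+$ is continuous. Finally, $0\le\theta_l-\theta\le\sum_{h>l}A(h)$, which tends to $0$ locally uniformly in $d$. The intermediate value theorem completes the proof. $\square$
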